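\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\def\K{\mathbf{K}}
\def\TV{\mathrm{TV}}
\def\E{\mathbb{E}}
\def\cM{\mathcal{M}}
\def\cS{\mathcal{S}}
\def\cE{\mathcal{E}}
\def\Re{\operatorname{Re}}

\title{How Often Must a Trail Be Observed?\\ A Sampling Theorem for Continuous-Time Markov Chain Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixtures of continuous-time Markov chains (CTMCs) describe populations whose members move among the same states at different rates. Their trails are usually seen only at discrete times, so some transitions are missed. Spaeh and Tsourakakis asked how this affects learnability and how a budget of observations should be spent.

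We give nearly matching worst-case answers for mixtures of $L$ chains that have bounded rates and share a transition graph. The governing parameter is a \emph{masking number} $\mu$, which measures how easily a direct transition is imitated by a sequence of others. Suppose continuous trails of duration $t$ separate two such mixtures by $\epsilon$ in total variation. For every $\eta>0$, a regular grid of spacing $c_\eta/\mu$ on a slightly longer trail separates them by $\Omega((\epsilon/L)^{1+\eta})$. This bound is independent of $t$, the number of states and the mixing times. For long enough trails and a budget of only $\mu t/k$ observations, random bursts of observations achieve separation $(\epsilon/L)^{O(k\log^2k)}$. In the worst case no schedule, even an adaptive one, achieves more than $(\epsilon/L)^{\Omega(k)}$. These bounds are statistical. For chains with bounded rates on arbitrary graphs, we also give an efficient filter that estimates any bounded statistic of the continuous trail from a grid of small spacing $\tau$, at a cost exponential in $\tau t$.
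\end{abstract}

\section{Introduction}
\label{sec:intro}

Many data sets record how individuals move among a common set of states: patients among stages of a disease, firms among credit ratings, a ball among players. A CTMC is the basic model of one individual, and a mixture of CTMCs models a population of several types~\cite{BKM,Fry}. Formally, a mixture $\K$ on the states $[n]$ has rate matrices $K^1,\dots,K^L$ and starting probabilities $s^\ell_y$ that sum to one. To generate a trail, we draw $(\ell,y)$ with probability $s^\ell_y$ and run $K^\ell$ from $y$. The label $\ell$ is hidden.

A trail is rarely watched continuously. Spaeh and Tsourakakis~\cite{ST24} study learning from $m$ observations of each trail, taken $\tau$ time units apart. They ask how discretization affects learnability, and how to choose $\tau$ and $m$ when observations are costly. Their guarantees cover cases in which the labels are known, the discretized mixture satisfies rank conditions, or the trails are longer than the mixing time. They leave open how much discretization loses in general.

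The difficulty comes from what they call \emph{bad transitions}, that is, several jumps between consecutive observations. If $\tau\ll\epsilon/t$, a trail of duration $t$ has no bad transition with probability $1-\epsilon$, and a coupling shows that little is lost. This takes order $t^2/\epsilon$ observations for order $t$ jumps. For fixed $\tau$, a long trail contains many bad transitions. Two mixtures may differ only in high-order correlations between jumps, and discretization damps each jump's contribution. It is therefore not clear that any fixed $\tau$ is safe.

Our contributions are as follows. Time is scaled so that all holding rates are at most $1/2$. Items 1--3 concern chains that share a transition graph and have masking number at most $\mu$.

\begin{enumerate}
\item We prove a sampling theorem. At spacing $\tau\le c_\eta/\mu$, discretization shrinks a total variation distance of $\epsilon$ to no less than $\Omega((\epsilon/L)^{1+\eta})$, provided the trail is observed slightly longer (Theorem~\ref{thm:grid}). No rank, separation, irreducibility or mixing condition is needed.

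\item As a consequence, every recovery guarantee for continuous trails carries over to discretized trails with polynomially many samples (Corollary~\ref{cor:learn}). The resulting estimator is not computationally efficient.

\item We determine the worst-case trade-off between the number of trails and the number of observations per trail, up to a logarithmic factor squared in the exponent. For long trails and $\mu t/k$ observations, random bursts need $(L/\epsilon)^{O(k\log^2k)}$ trails to tell two mixtures apart (Theorem~\ref{thm:burst}). On some pairs with three states, every adaptive schedule needs $(L/\epsilon)^{\Omega(k)}$ trails (Theorem~\ref{thm:lower}).

\item With no assumption on graphs or masking, we give an efficient filter that turns a discretized trail into a continuous trail with a signed weight (Theorem~\ref{thm:filter}). For small $\tau$ its overhead is $e^{O(\tau t)}$. In this generality the overhead must grow at least exponentially in $(\tau t)^{1/3}$.
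\end{enumerate}

All proofs are in the appendix.

\subsection{Definitions and Notation}

Throughout, $|K_{yy}|\le 1/2$ for every chain $K$ and state $y$. Hence $M=I+K$ is a stochastic matrix with diagonal at least $1/2$. We write $T=e^{\tau K}$. Table~\ref{tab:symbols} lists the main symbols.

\begin{table}[h]
\centering
\caption{Main symbols.}
\label{tab:symbols}
\medskip
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$n,\ L,\ r$ & numbers of states, chains and trails\\
$t,\ \tau,\ m$ & duration, grid spacing, observations per trail\\
$\TV_t$ & total variation distance between two mixtures' trails on $[0,t]$\\
$\TV_{\tau,m}$ & the same for the discretized trails $(x_{i\tau})_{0\le i<m}$\\
$\TV_{\cS}$ & the same for the record of a schedule $\cS$\\
\bottomrule
\end{tabular}
\end{table}

A \emph{schedule} inspects a trail at increasing times and records the times and states. It may be randomized. It is \emph{adaptive} if each time may depend on the earlier observations.

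Let $G$ be a directed graph on $[n]$, with directed distance $d(\cdot,\cdot)$. A chain $K$ is \emph{on} $G$ if its positive off-diagonal entries are exactly the edges of $G$. Absorbing states are allowed.

\begin{definition}[Masking number]
The masking number of a chain $K$ on $G$ is the least $\mu\ge1$ such that
\begin{equation}
\label{eq:mask}
(M^j)_{yy'}\le 2^j\mu^{d}\,(M^{d})_{yy'}
\end{equation}
for all $j\ge 0$ and all $y,y'$ with $d=d(y,y')<\infty$. We write $\cM(G,\mu,L)$ for the mixtures of at most $L$ chains on $G$, each with masking number at most $\mu$.
\end{definition}

Thus $\mu$ limits how much more likely a detour can be than a shortest route. Three bounds are immediate.
\begin{itemize}
\item If all positive rates are at least $\theta$, then $(M^d)_{yy'}\ge\theta^d$, so $\mu\le1/\theta$.
\item On the complete graph, $(M^j)_{yy'}$ is at most $j$ times the largest rate for $y\ne y'$. So $\mu$ is at most the ratio of the largest to the smallest rate.
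\item If $G$ is a forest when directions are ignored, every walk from $y$ to $y'$ uses the $d$ edges of the shortest route in order. Hence $(M^j)_{yy'}\le\binom jd(M^d)_{yy'}$ and $\mu=1$. This covers all birth--death chains, however different their rates.
\end{itemize}

\section{Related work}
\label{sec:rel}

\paragraph{Learning mixtures of Markov chains}
In discrete time, Gupta, Kumar and Vassilvitskii~\cite{GKV} and Spaeh and Tsourakakis~\cite{ST23} recover mixtures from trails of three states under rank conditions. Kausik, Tan and Tewari~\cite{KTT} and Lee et al.~\cite{LJPY} cluster long trails of ergodic, separated chains. In continuous time, Frydman and Surya~\cite{FS} study likelihood inference from complete trails, and Spaeh, Sotiropoulos and Tsourakakis~\cite{SST} fit hitting times. The closest work is~\cite{ST24}. We know of no earlier comparison of discrete and continuous observation of these mixtures that is uniform in $n$ and $t$.

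\paragraph{Time parameter $\tau$}
Estimation of one chain from a grid is treated in~\cite{BS,MP}. A coarse grid can give different rate matrices the same transition matrix~\cite{SiSp}, and random sampling is a classical remedy for such aliasing~\cite{ShSi}. To estimate a labelled chain to error $\epsilon$, \cite{ST24} takes $\tau$ proportional to $\epsilon/\kappa$, where $\kappa$ is the ratio of the extreme holding rates. For our question $\kappa$ is not the relevant parameter. On a forest a constant $\tau$ suffices for every $\kappa$, while our lower bound has $\kappa\le2$.

\paragraph{Recovery from incomplete samples}
Population recovery asks for a distribution on strings from erased or corrupted samples. Moitra and Saks~\cite{MS} brought complex analysis to this problem, and it was developed further in~\cite{PSW,DOS}. Lovett and Zhang~\cite{LZ} and De, Saks and Tang~\cite{DST} localize around one support point, and the latter obtain bounds polynomial in the support size. We borrow both ideas. In those works the components are single strings and the noise acts on coordinates independently. Here the components are Markov processes, and a missed jump merges two transitions into one.

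\paragraph{Other techniques}
Moments of order below one are a standard way to control heavy-tailed analytic functions in localization theory~\cite{AM}. Our lower bound uses moment matching, as in~\cite{WY}. Our filter follows the idea of cancelling noise by inserting more of it with random signs~\cite{TBG}, and is related to continuous-time importance sampling~\cite{FLRS}.

\section{Proposed methods}
\label{sec:proposed}

\paragraph{Framework}
The difference of two mixtures is a signed combination of $2L$ trail laws. We must show that it is small if its observed version is small. The argument has three stages.

First, we fix one of the $2L$ chains as a reference. Second, we place the signed combination in a family that is analytic in a complex parameter. At one parameter value the family equals the law we care about. On a real segment it can be simulated from the observations, so it is small there. Third, we bound the whole family in $L^\alpha$ of the reference law, for some $\alpha<1$. Analytic continuation then carries smallness from the segment to the target.

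The choice $\alpha<1$ removes the dependence on $t$. Moments of order above one of a likelihood ratio typically grow exponentially along a trail. A moment of order below one is a supermartingale, and has enough slack to survive a complex perturbation.

\subsection{Regular Discretization}
\label{sec:grid}

\begin{theorem}[Sampling theorem]
\label{thm:grid}
For every $\eta\in(0,1)$ there are $c,C>0$, depending only on $\eta$, with the following property. Let $0<\epsilon\le1/2$, and let $\K,\K'\in\cM(G,\mu,L)$ satisfy $\TV_t\ge\epsilon$. If
\[
\tau\le \frac c\mu\qquad\text{and}\qquad m\ge(1+\eta)\frac t\tau+C\log\frac L\epsilon,
\]
then $\TV_{\tau,m}\ge\frac1{64}(\epsilon/L)^{1+\eta}$.
\end{theorem}

The main work is to build the analytic family. We cut the trail into short blocks of random length, and fill each block with a reference path between its observed endpoints. The identity $\tau K=\log T$ expresses the true law of a continuous block as a signed combination of discrete blocks. A damped version of this signed correction can be added while keeping all probabilities nonnegative. When $\mu\tau$ is small, the endpoints carry almost all the information in a block. The correction can then be amplified over a large disc without exhausting the slack.

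The theorem turns any statistical guarantee for continuous trails into one for discretized trails.

\begin{corollary}
\label{cor:learn}
Let $\tau$ and $m$ be as in Theorem~\ref{thm:grid}, and let $\mathcal F\subseteq\cM(G,\mu,L)$ be a known family containing the true mixture $\K$. From
\[
r=O\!\left(Ln^2\,(L/\epsilon)^{2+2\eta}\log(nmL/\epsilon)\right)
\]
discretized trails, a minimum-distance estimator returns, with probability $0.99$, a mixture $\hat\K\in\mathcal F$ with $\TV_t(\K,\hat\K)<\epsilon$.

Suppose moreover that, for every member of $\mathcal F$, some fixed estimator has error at most $\delta$ with probability $2/3$ given $r_0$ continuous trails of duration $t$. The error may be any pseudometric on mixtures, such as the recovery error of~\cite{ST24}. Then for $\epsilon=1/(4r_0)$, the estimate $\hat\K$ has error at most $2\delta$ with probability $0.99$.
\end{corollary}

\subsection{Sparse Observation}
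\label{sec:burst}

Now suppose the budget is $k$ times smaller. We keep the fine grid of Theorem~\ref{thm:grid} and cut it into blocks of $b=\Theta(k)$ steps. We observe the endpoints of every block. Independently with probability $1/b$, we also observe all grid points inside it. We call this the \emph{burst schedule}.

\begin{theorem}
\label{thm:burst}
There is an absolute constant $C$ with the following property. Let $k\ge2$, $0<\epsilon\le1/2$ and
\[
m\ge\max\{\mu t/k,\ Ck^2\log^2k\,\log(L/\epsilon)\}.
\]
There is a non-adaptive schedule $\cS$ with at most $m$ observations, all in $[0,\,2t+C\log(L/\epsilon)]$, such that for every $G$ and all $\K,\K'\in\cM(G,\mu,L)$,
\[
\TV_t\ge\epsilon\quad\Longrightarrow\quad\TV_{\cS}\ge(\epsilon/L)^{Ck\log^2k}.
\]
\end{theorem}

The theorem allows $k>\mu$, that is, far fewer observations than jumps.

\subsection{Limits of Every Schedule}
\label{sec:lower}

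The exponent must grow with $k$. Consider a walk on a triangle that usually steps forward and rarely steps backward. A continuous observer counts the backward steps. A discrete observer confuses each of them with two forward steps.

\begin{theorem}
\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $G$ be the complete graph on three states. Let $\mu\ge8$, $0<\epsilon\le1/2$ and $k=\mu t/m\ge C$, and suppose $t\ge\mu k^2\log(1/\epsilon)$. Then there are $\K,\K'\in\cM(G,\mu,L)$ with $L\le k\log(1/\epsilon)$ such that
\[
\TV_t\ge\epsilon\qquad\text{and}\qquad\TV_{\cS}\le\epsilon^{ck}
\]
for every adaptive schedule $\cS$ with at most $m$ observations, over any time span.
\end{theorem}

Thus $O(\epsilon^{-2})$ continuous trails distinguish the two mixtures, while any schedule needs $\Omega(\epsilon^{-ck})$ trails. If $\epsilon\le k^{-2}$, then $L\le1/\epsilon$ and $\epsilon^{ck}\le(\epsilon/L)^{ck/2}$. For fixed $\mu,k,L,\epsilon$, the length conditions of Theorems~\ref{thm:burst} and~\ref{thm:lower} hold for all large $t$. So the exponent in Theorem~\ref{thm:burst} is optimal up to $O(\log^2k)$, and the spacing $1/\mu$ in Theorem~\ref{thm:grid} has the right order.

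\subsection{Arbitrary Mixtures}
\label{sec:filter}

Without a common graph or a bound on masking, we can still undo discretization by a linear filter. It plays the discretized trail at random times. Occasionally it skips ahead and multiplies a weight by a signed factor. These artificial bad transitions cancel the real ones in expectation.

\begin{theorem}
\label{thm:filter}
For every $\eta\in(0,1)$ there are $c,C>0$ with the following property. For $\tau\le c$ and $0<\epsilon\le1/2$, a randomized algorithm reads at most $m=((1+\eta)t+C\log(1/\epsilon))/\tau$ observations of one trail and runs in time polynomial in $m$. It outputs a path $\tilde x$ on $[0,t]$ and a weight $|w|\le Ce^{C\tau t}\epsilon^{-\eta}$. For every mixture with holding rates at most $1/2$, and every measurable $f$ with $|f|\le1$, the continuous trail $x$ on $[0,t]$ satisfies
\[
\big|\E[w f(\tilde x)]-\E f(x)\big|\le\epsilon .
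\]
\end{theorem}

Any method that uses continuous trails only through averages of bounded functions can therefore run on discretized trails. It needs $O(e^{2C\tau t}\epsilon^{-2-2\eta})$ trails per average, for every $n$ and $L$.

The product $\tau t$ is the right parameter here. Let $\tau\le1$ and let $\tau t$ be large. Theorem~\ref{thm:lower} with $m=t/\tau$, $\epsilon=1/2$ and $\mu=(t/\tau^2)^{1/3}$ gives two mixtures at distance $1/2$ that need $\exp(\Omega((\tau t)^{1/3}))$ trails under every schedule with this budget.

\section{Conclusion}

On a common transition graph, $O(\mu)$ observations per unit time lose little compared with continuous observation. Below that rate, the worst-case number of trails for long trails grows exponentially in the shortfall, and adaptivity does not prevent this. We have not optimized the constants. Three questions remain open: whether Theorem~\ref{thm:grid} holds for chains on different graphs, whether its factor $L^{1+\eta}$ can be reduced to $L^\eta$, and whether an efficient filter can match it on long trails.

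\appendix

\section{Tools for the framework}

For $\xi\in\mathbb C$ and $p\ge0$, put
\[
\phi(\xi)=\frac{|\xi|^2}{1+|\xi|},\qquad \Phi(\xi,p)=\frac{|\xi|^2}{p+|\xi|}=p\,\phi(\xi/p),
\]
with $\Phi(0,0)=0$. Since $\phi$ is convex, $\Phi$ is convex and homogeneous of degree one. It increases with $|\xi|$ and decreases with $p$. We use the following consequences freely, where $a\ge1$:
\begin{gather*}
\Phi\Big(\sum\xi_i,\sum p_i\Big)\le\sum\Phi(\xi_i,p_i),\qquad
\Phi(\xi+\xi',p)\le2\Phi(\xi,p)+2\Phi(\xi',p),\\
\Phi(\xi,p/a)\le a\,\Phi(\xi,p),\qquad \Phi(a\xi,p)\le a^2\Phi(\xi,p).
\end{gather*}
For $p,q\ge0$ we also have
\begin{equation}
\label{eq:hell}
\tfrac12(\sqrt q-\sqrt p)^2\le\Phi(q-p,p)\le4(\sqrt q-\sqrt p)^2 .
\end{equation}
In the next three lemmas, $\alpha\in(0,1)$.

\begin{lemma}
\label{lem:point}
Let $N(u)=|1+u|^\alpha-1-\alpha\Re u$. There are $c,C>0$, depending on $\alpha$, such that for all real $u\ge-1$:
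\begin{enumerate}
\item[(a)] $N(u(1+v))\le-c\,\phi(u)$ for all complex $v$ with $|v|\le c$;
\item[(b)] $N(u+x)\le-c\,\phi(u)+C\phi(x)$ for all complex $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
The ratio $N(u(1+v))/\phi(u)$ extends continuously to the compact set $u\in[-1,\infty]$, $|v|\le1/2$. At $u=0$ it equals $\frac\alpha2(|1+v|^2-(2-\alpha)(1+\Re v)^2)$, and at $u=\infty$ it equals $-\alpha(1+\Re v)$. For $v=0$ it is negative everywhere, by strict concavity. Compactness gives (a), with some $c\le1/2$.

Part (a) gives (b) when $|x|\le c|u|$. Otherwise $\phi(u)\le c^{-2}\phi(x)$, and (b) follows because $|N|\le C\phi$ on $\mathbb C$.
\end{proof}

\begin{lemma}
\label{lem:two}
Let $\Omega$ be a simply connected proper domain in $\mathbb C$, let $I\subset\Omega$ be a closed segment or ray, and let $z_1\in\Omega\setminus I$. Let $\theta$ be the harmonic measure of $I$ seen from $z_1$ in $\Omega\setminus I$. Let $Z_z$ be a random function of $z$ that is bounded and analytic in $\Omega$ and continuous on $\overline\Omega$. If $\E|Z_z|^\alpha\le A$ on $\overline\Omega$ and $\E|Z_z|^\alpha\le a$ on $I$, then $\E|Z_{z_1}|^\alpha\le a^\theta A^{1-\theta}$.
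\end{lemma}

\begin{proof}
The function $\log|Z_z|$ is subharmonic and bounded above. So $\log|Z_{z_1}|$ is at most its boundary average under harmonic measure~\cite[Chapter 4]{Ran}. Apply Jensen's inequality separately on $I$ and on $\partial\Omega$:
\[
|Z_{z_1}|^\alpha\le\big(\operatorname{avg}_I|Z_z|^\alpha\big)^\theta\big(\operatorname{avg}_{\partial\Omega}|Z_z|^\alpha\big)^{1-\theta}.
\]
Now take expectations and use H\"older's inequality.
\end{proof}

\begin{lemma}
\label{lem:ref}
Let $F=\sum_{\ell=1}^{2L}w_\ell P_\ell$, where the $P_\ell$ are probability densities and $|w_\ell|\le1$. Then $\int|F|\le2L\max_\ell\E_{P_\ell}|F/P_\ell|^\alpha$.
\end{lemma}

\begin{proof}
We have $|F|^{1-\alpha}\le\sum_\ell P_\ell^{1-\alpha}$. Multiply by $|F|^\alpha$ and integrate.
\end{proof}

\section{Proofs from Section~\ref{sec:grid}}

Fix $\alpha\in(0,1)$ and $R\ge2$. Until the proof of Theorem~\ref{thm:grid}, constants $c,C$ depend only on $\alpha$ and $R$. We assume that $\mu\tau$, and hence $\tau$, is below a small enough constant of this kind.

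\paragraph{Blocks}
A walk $\omega=(\omega_0,\dots,\omega_j)$ is any sequence of states. It has length $|\omega|=j$ and endpoints $e=(\omega_0,\omega_j)$. For a matrix $X$, its weight is $X(\omega)=\prod_iX_{\omega_{i-1}\omega_i}$.

Cut time into blocks of durations $g\tau$, where the integers $g\ge0$ are independent with $\Pr[g]=2^{-g-1}$. From a given state, the chain $K$ produces the \emph{discrete block} $\omega$ with probability $p_K(\omega)=2^{-|\omega|-1}T(\omega)$. A \emph{continuous block} $\gamma$ consists of $g$, a path $y_0,\dots,y_N$ along edges of $G$, and holding times $t_0+\dots+t_N=g\tau$. For a complex matrix $X$, put
\[
\Gamma_X(\gamma)=2^{-g-1}\prod_{i=0}^N\exp\Big(\frac{t_i}{\tau}X_{y_iy_i}\Big)\prod_{i=1}^N\frac{X_{y_{i-1}y_i}}\tau .
\]
The continuous block of $K$ has density $P_K=\Gamma_{\tau K}$. Both kinds of block have the same endpoint law,
\[
S_K=\sum_g2^{-g-1}T^g=\sum_{j\ge0}b_jM^j,\qquad b_j=\E\big[\exp(-g\tau)(g\tau)^j/j!\big].
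\]
The coefficients satisfy
\begin{equation}
\label{eq:b}
\tfrac12(\tau/3)^j\le b_j\le3(2\tau)^j,\qquad b_0\ge1-\tau,\qquad 0.9\tau\le b_1\le\tau .
\end{equation}
The first bound keeps only the term $g=j$. The second uses $(g/2)^j/j!\le\exp(g/2)$. The others use $\E g=1$ and $\E g^2=3$.

Fix a reference chain $K_*$ on $G$ with masking number at most $\mu$. A star marks its quantities. Let $K$ be any chain on $G$. For endpoints $e$ at finite distance, put $\rho(e)=S_K(e)/S_*(e)$. Let $\nu_e$ be $P_*$ conditioned on the endpoints $e$.

\begin{lemma}
\label{lem:family}
There are functions $Q^K_z(\gamma)$, analytic in a neighbourhood of $|z|\le R$, with the following properties.
\begin{enumerate}
\item[(i)] $Q_1^K=P_K$.
\item[(ii)] For $z\in[0,1/2]$, we have $Q_z^K=\sum_\omega p_K(\omega)W_z(\omega,\cdot)$. Here $W_z$ is a Markov kernel that preserves endpoints and does not depend on $K$.
\item[(iii)] For $|z|\le R$, any starting state and any number $B$ of consecutive blocks,
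\[
\E_*\prod_{i=1}^B\big|Q_z^K(\gamma_i)/P_*(\gamma_i)\big|^\alpha\le2 .
\]
\end{enumerate}
\end{lemma}

We prove this in five steps.

\paragraph{Step 1: Expansion in walks}
Let $f(x)=\sum_jf_jx^j$ be a power series. In $\Gamma_{f(X)}(\gamma)$, expand the exponentials and write each entry of $f(X)$ as $\sum_\omega f_{|\omega|}X(\omega)$. Concatenating the walks in path order gives
\[
\Gamma_{f(X)}(\gamma)=\sum_\omega c_f(\omega,\gamma)X(\omega).
\]
The sum is over walks with the same endpoints as $\gamma$, and $c_f$ does not depend on $X$. It converges absolutely when the absolute row sums of $X$ are below the radius of convergence of $f$.

Let $\hat f(x)=\Re f_0+\sum_{j\ge1}|f_j|x^j$. The constant term enters $c_f$ only through the factor $\exp(gf_0)$. Hence $|c_f|\le c_{\hat f}$, and $c_{\hat f}$ increases with each coefficient of $\hat f$.

For fixed $g$, integrating over all paths, including those outside $G$, gives the Dyson expansion of $2^{-g-1}\exp(g\hat f(X))$ around its diagonal. That identity holds when the entries of $X$ are noncommuting variables, so it holds walk by walk. Summing over $g$, the integral of $\exp(\beta g)c_{\hat f}(\omega,\cdot)$ is at most the coefficient of $x^{|\omega|}$ in $1/(2-\exp(\beta+\hat f(x)))$. All these coefficients are nonnegative. Therefore, if $\sigma>0$ and $\beta+\hat f(\sigma)<\log2$,
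\begin{equation}
\label{eq:mass}
\int\exp(\beta g)\,c_{\hat f}(\omega,\gamma)\,d\gamma\le\frac{\sigma^{-|\omega|}}{2-\exp(\beta+\hat f(\sigma))}.
\end{equation}

\paragraph{Step 2: The family}
Let $\delta=1/(50R)$, and fix an integer $a$ with $\zeta:=2^{-a}\le\delta/100$. Define
\begin{gather*}
f_z(x)=\log\big(1+z^a(x-1)\big)-\delta(1-z),\qquad f_+(x)=-\frac\delta2+\sum_{j\ge1}(2\zeta x)^j,\\
Y_z^K=z^a\,\Gamma_{f_z(T)}+\frac{1-z}8\,\Gamma_{f_+(T)} .
\end{gather*}
The absolute row sums of $T-I$ are at most $\tau$. So $f_z(T)$ is given by the logarithmic series and is analytic near $|z|\le R$. On blocks with endpoints $e$, set
\[
\xi_z=Y_z^K-\rho(e)Y_z^*,\qquad Q_z^K=S_K(e)\,\nu_e+\xi_z-\nu_e\int_e\xi_z ,
\]
where $\int_e$ integrates over those blocks. At $z=1$ we have $f_1(T)=\tau K$. Thus $\xi_1=P_K-\rho(e)P_*$ and $\int_e\xi_1=0$, which gives (i).

Now let $z\in[0,1/2]$. Expanded at $x=0$, the series $\hat f_z$ is at most $f_+$ coefficient by coefficient. Put
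\[
U_z(\omega,\gamma)=2^{|\omega|+1}\Big(z^ac_{f_z}(\omega,\gamma)+\frac{1-z}8\,c_{f_+}(\omega,\gamma)\Big).
\]
Then $\sum_\omega p_K(\omega)U_z(\omega,\cdot)=Y_z^K$. Since $z^a\le\frac1{16}\le\frac{1-z}8$, we have $0\le U_z\le2^{|\omega|-1}c_{f_+}$. As $f_+(2)\le0$, inequality \eqref{eq:mass} gives $\int U_z(\omega,\cdot)\le1/2$.

We next compare $f_+(T_*)$ with $\tau K_*$. Its diagonal entries are at most $-\delta/4\le-\tau/2$. On an edge $e$, \eqref{eq:mask} gives
\[
(T_*^j)_e\le\sum_{i\ge1}\frac{(j\tau)^i}{i!}(M_*^i)_e\le\big(j\tau+2\mu j^2\tau^2\exp(2j\tau)\big)(K_*)_e\le8^j\tau(K_*)_e .
\]
So $f_+(T_*)\le\tau K_*$ on the diagonal and on all edges. It follows that $0\le Y_z^*\le\frac14\Gamma_{f_+(T_*)}\le\frac14P_*$.

For $\omega$ with endpoints $e$, define on blocks with the same endpoints
\[
W_z(\omega,\cdot)=U_z(\omega,\cdot)-\frac{Y_z^*}{S_*(e)}+\Big(1-\int U_z(\omega,\cdot)+\frac{\int_eY_z^*}{S_*(e)}\Big)\nu_e .
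\]
This integrates to one. It is nonnegative, because the subtracted term is at most $\nu_e/4$ and the bracket is at least $1/2$. Summing against $p_K$ gives $Q_z^K$, which proves (ii).

\paragraph{Step 3: Endpoints carry almost all the information}
Define
\[
h(y)=\sum_{y'\ne y}\Big(\sqrt{K_{yy'}}-\sqrt{(K_*)_{yy'}}\Big)^2,\qquad\psi=\sum_{i\ge0}2^{-i}M_*^ih .
\]
Then $0\le h\le1$ and $h\le\psi\le2$. In Steps 3 and 4, all walks and blocks start at a fixed state $y$, and we write $h,\psi$ for $h(y),\psi(y)$.

By Cauchy--Schwarz, $(K_{yy}-(K_*)_{yy})^2\le2h$. The diagonals of $M$ and $M_*$ are at least $1/2$, so the square roots of their $y$-th rows have squared distance at most $2h$. Replacing $\sqrt M$ by $\sqrt{M_*}$ one step at a time, we obtain
\begin{equation}
\label{eq:tele}
\sum_{|\omega|=j}\Big(\sqrt{M(\omega)}-\sqrt{M_*(\omega)}\Big)^2\le j\sum_{i<j}2(M_*^ih)(y)\le2\cdot4^j\psi .
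\end{equation}
Let $H_j(e)$ be the sum of $\Phi(M(\omega)-M_*(\omega),M_*(\omega))$ over walks of length $j$ with endpoints $e$. Then $H_0=0$, and $\sum_eH_j(e)\le8\cdot4^j\psi$ by \eqref{eq:hell}. Subadditivity gives
\[
J(e):=S_*(e)\,\phi(\rho(e)-1)\le\sum_jb_jH_j(e),\qquad J:=\sum_eJ(e)\le C\tau\psi .
\]
Put $\Delta(\omega)=M(\omega)-\rho(e)M_*(\omega)$. For a constant $A\ge2$, let
\[
\cE_A=\sum_{\omega\text{ not constant}}(A\tau)^{|\omega|}\,\Phi(\Delta(\omega),M_*(\omega)).
\]
We claim that, with constants that may also depend on $A$,
\begin{equation}
\label{eq:info}
\cE_A\le C\mu\tau^2\psi\qquad\text{and}\qquad\tau h\le5(\cE_A+J).
\end{equation}

We first bound the sum over all walks of length at least two. Since
\[
\Phi(\Delta(\omega),M_*(\omega))\le2\Phi(M(\omega)-M_*(\omega),M_*(\omega))+2M_*(\omega)\phi(\rho(e)-1),
\]
this sum is at most $C\tau^2\psi+2\sum_e\lambda(e)J(e)$, where $\lambda(e)=\sum_{j\ge2}(A\tau)^j(M_*^j)_e/S_*(e)$. Let $d=d(e)$. From \eqref{eq:mask} and $S_*(e)\ge b_d(M_*^d)_e$,
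\[
\sum_{j\ge i}(A\tau)^j\frac{(M_*^j)_e}{S_*(e)}\le4(2A\tau)^i(3\mu/\tau)^d .
\]
\begin{itemize}
\item If $d\le1$, take $i=2$ to get $\lambda(e)\le C\mu\tau$. These endpoints contribute at most $C\mu\tau J\le C\mu\tau^2\psi$.
\item If $d\ge2$, take $i=2d$. The terms $j\ge2d$ add up to at most $4(12A^2\mu\tau)^d\le4$. For $j<2d$ we have $(A\tau)^j\le2(3A)^{2d}b_j$. Hence $\lambda(e)\le6(3A)^{2d}$. As $H_j(e)=0$ for $j<d$, we get $\lambda(e)J(e)\le6\sum_{j\ge2}(3A)^{2j}b_jH_j(e)$. These endpoints contribute at most $C\tau^2\psi$.
\end{itemize}

The remaining nonconstant walks are single edges $e$. The definition of $\rho(e)$ says that $\sum_\omega b_{|\omega|}\Delta(\omega)=0$, where the sum is over walks with endpoints $e$. By \eqref{eq:mask} and \eqref{eq:b}, $\sum_{j\ge2}b_j(M_*^j)_e\le b_1(M_*)_e$. Subadditivity therefore gives
\[
b_1\Phi(\Delta(e),(M_*)_e)\le\sum_{|\omega|\ge2}b_{|\omega|}\Phi(\Delta(\omega),M_*(\omega)),
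\]
again over walks with endpoints $e$. Since $b_j\le3(A\tau)^j$, the previous bound applies. This proves the first half of \eqref{eq:info}.

For the second half, \eqref{eq:hell} gives, on each edge $e$,
\[
\tfrac12\Big(\sqrt{K_e}-\sqrt{(K_*)_e}\Big)^2\le2\Phi(\Delta(e),(M_*)_e)+2(M_*)_e\,\phi(\rho(e)-1).
\]
Multiply by $b_1$, use $b_1(M_*)_e\le S_*(e)$, and sum over $e$.

\paragraph{Step 4: The correction is small}
We show that for $|z|\le R$,
\begin{equation}
\label{eq:xi}
\int\Phi(\xi_z,P_*)\,d\gamma\le C\mu\tau^2\psi .
\end{equation}
We have $T=\exp(\tau M-\tau I)$. So $\xi_z$ is a combination, with bounded coefficients, of two functions of the form
\[
\xi=\Gamma_{f(\tau M)}-\rho(e)\Gamma_{f(\tau M_*)},
\]
where $f(x)$ is $f_z(\exp(x-\tau))$ or $f_+(\exp(x-\tau))$. It suffices to treat one such $\xi$. There is a constant $\sigma\in(0,1/2]$ such that, for $\tau\le\sigma$, both choices of $f$ are analytic and at most $0.05$ in modulus on $|x|\le2\sigma$. Cauchy's estimate gives $\sum_j|f_j|\sigma^j\le0.1$.

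\emph{Blocks with a jump.} Here $\xi(\gamma)=\sum_\omega c_f(\omega,\gamma)\tau^{|\omega|}\Delta(\omega)$, and only nonconstant walks occur. Let
\[
P'(\gamma)=\sum_\omega c_{\hat f}(\omega,\gamma)(\sigma\tau)^{|\omega|}M_*(\omega)=\Gamma_{\hat f(\sigma\tau M_*)}(\gamma).
\]
The diagonal entries of $\hat f(\sigma\tau M_*)$ are at most $0.1$. On an edge $e$ its entry is at most $0.1\max_{j\ge1}\tau^j(M_*^j)_e\le\tau(K_*)_e$, by \eqref{eq:mask}. Hence $P'\le\exp(0.2g)P_*$, and
\[
\Phi(\xi,P_*)\le\exp(0.2g)\,\Phi(\xi,P')\le\exp(0.2g)\sum_\omega c_{\hat f}(\omega,\gamma)\Big(\frac\tau\sigma\Big)^{|\omega|}\Phi(\Delta(\omega),M_*(\omega)).
\]
By \eqref{eq:mass}, the integral of the right side is at most $2\cE_A$ with $A=\sigma^{-2}$. Now apply \eqref{eq:info}.

\emph{Blocks without a jump.} There is one such block for each $g$, and $\Gamma_{f(\tau M)}=2^{-g-1}\exp(g\,f(\tau M)_{yy})$ on it. By \eqref{eq:tele} and Cauchy--Schwarz, $|(M^j-M_*^j)_{yy}|\le3\cdot2^j\sqrt\psi$ for $j\ge1$. Therefore
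\[
|f(\tau M)_{yy}-f(\tau M_*)_{yy}|\le C\tau\sqrt\psi,\qquad|\rho(y,y)-1|\le C\tau\sqrt\psi .
\]
Both diagonal entries have modulus at most $0.1$, so $|\xi|\le C2^{-g}(g+1)\exp(0.1g)\,\tau\sqrt\psi$. Also $P_*\ge2^{-g-1}\exp(-0.1g)$. The sum of $|\xi|^2/P_*$ over $g$ is thus at most $C\tau^2\psi$. This proves \eqref{eq:xi}.

\paragraph{Step 5: Many blocks}
Write $q=Q_z^K/P_*=\rho(e)+x$, where $x=\xi_z/P_*-\E_*[\xi_z/P_*\mid e]$. Then $\E_*\rho(e)=1$ and $\E_*x=0$. Jensen's inequality and \eqref{eq:xi} give $\E_*\phi(x)\le C\mu\tau^2\psi$. Apply Lemma~\ref{lem:point}(b) with exponent $\alpha'=(1+\alpha)/2$, and then \eqref{eq:info}. For a block starting at $y$,
\[
\E_*|q|^{\alpha'}\le1-cJ+C\mu\tau^2\psi(y)\le\exp V(y),\qquad V:=-c_1\tau h+C_1\mu\tau^2\psi .
\]
Let $y_i$ be the first state of block $i$. Then $\prod_i|q_i|^{\alpha'}\exp(-V(y_i))$ has expectation at most one. With $p=\alpha/(\alpha'-\alpha)$, H\"older's inequality gives
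\[
\E_*\prod_{i=1}^B|q_i|^\alpha\le\Big(\E_*\exp\Big(p\sum_{i=1}^BV(y_i)\Big)\Big)^{1-\alpha/\alpha'} .
\]
The states $y_i$ form a Markov chain with kernel $S_*$. Since $M_*\psi=2(\psi-h)$, the bounds \eqref{eq:b} give $(S_*-I)\psi\ge\tau(0.8\psi-1.8h)$. Put $\beta=\min\{1/4,\,pc_1/4\}$ and $v=1-\beta\psi\in[1/2,1]$. Then
\[
S_*v\le v\exp(-0.8\beta\tau\psi+3.6\beta\tau h)\le v\exp(-pV),
\]
provided $pC_1\mu\tau\le0.8\beta$. Iterating, $\E_*[\exp(p\sum_iV(y_i))\,v(y_{B+1})]\le1$. As $v\ge1/2$, this proves (iii) and completes the proof of Lemma~\ref{lem:family}. \qed

\begin{proof}[Proof of Theorem~\ref{thm:grid}]
Let $\theta$ be the harmonic measure of $[0,1/2]$, seen from $1$, in the disc $|z|<R$ with this segment removed. Planar Brownian motion hits the segment almost surely, so $\theta\to1$ as $R\to\infty$. Choose $\alpha$ and $R$ with $(2-\theta)/(\alpha\theta)\le1+\eta$.

Use $B=\lceil(1+\eta/3)t/\tau+C_0\log(L/\epsilon)\rceil$ blocks. Let $F$ be the difference between the two mixtures' laws of $B$ continuous blocks. Let $D$ be the $\ell_1$ distance between their laws of $B$ discrete blocks. The block lengths are independent of the trail and have mean one. Take $C_0$ and then $C$ large. By a Chernoff bound, $t/\tau\le\sum_ig_i<m$ except with probability $\frac14(\epsilon/4L)^2$. Hence
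\begin{equation}
\label{eq:cut}
\int|F|\ge\epsilon,\qquad D\le2\TV_{\tau,m}+\tfrac12(\epsilon/4L)^2 .
\end{equation}

List the at most $2L$ chains of positive weight as $K^\ell$. Give them signed weights $w_\ell$ and normalized starting distributions $\bar s^\ell$, so that $F=\sum_\ell w_\ell P_\ell$. Take any one of them as the reference. For blocks $\gamma_1,\dots,\gamma_B$ drawn from the reference, with first state $y$, set
\[
Z_z=\sum_\ell w_\ell\,\frac{\bar s^\ell_y}{\bar s^*_y}\prod_{i=1}^B\frac{Q_z^{K^\ell}(\gamma_i)}{P_*(\gamma_i)} .
\]
By (i), $Z_1$ is $F$ divided by the reference density. We have $\E_*(\bar s^\ell_y/\bar s^*_y)^\alpha\le1$, and $|\cdot|^\alpha$ is subadditive. So (iii) gives $\E_*|Z_z|^\alpha\le4L$ on the disc.

For $z\in[0,1/2]$, apply $W_z$ to each discrete block. By (ii), this maps the difference of the discrete laws to a signed measure whose density relative to the reference is $Z_z$. Markov kernels contract $\ell_1$, so $\E_*|Z_z|^\alpha\le(\E_*|Z_z|)^\alpha\le D^\alpha$.

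Lemmas~\ref{lem:two} and~\ref{lem:ref} now give $\epsilon\le2L(4L)^{1-\theta}D^{\alpha\theta}$. Hence $D\ge(\epsilon/4L)^{1+\eta}$. By \eqref{eq:cut}, $\TV_{\tau,m}\ge\frac14(\epsilon/4L)^{1+\eta}\ge\frac1{64}(\epsilon/L)^{1+\eta}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:learn}]
Let $u=10^{-3}(\epsilon/L)^{1+\eta}$. By a coupling, changing every rate and starting probability by $O(u/(Lnm))$ changes the discretized law by at most $u$. So $\mathcal F$ contains a $u$-net for $\TV_{\tau,m}$ of size $N$, where $\log N=O(Ln^2\log(Lnm/u))$.

Given $N$ candidate laws and $O(u^{-2}\log N)$ samples, the minimum-distance estimator returns, with probability $0.99$, a candidate whose total variation error is at most three times the best error plus $u$~\cite[Chapter 6]{DL}. Thus $\TV_{\tau,m}(\K,\hat\K)\le4u$, and Theorem~\ref{thm:grid} forces $\TV_t(\K,\hat\K)<\epsilon$.

For $\epsilon=1/(4r_0)$, the laws of $r_0$ continuous trails under $\K$ and $\hat\K$ are then within $1/4$. Under $\K$, the given estimator is within $\delta$ of $\K$ with probability at least $2/3$, and within $\delta$ of $\hat\K$ with probability at least $5/12$. These events intersect, and the triangle inequality finishes the proof.
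\end{proof}

\section{Proofs from Section~\ref{sec:burst}}

\begin{proof}[Proof of Theorem~\ref{thm:burst}]
\emph{The schedule.} Apply Theorem~\ref{thm:grid} with $\eta=1/2$, spacing $\tau_0=c/\mu$, and $N=\lceil2t/\tau_0+C_0\log(L/\epsilon)\rceil$ grid points. It gives $\TV_{\tau_0,N}\ge(\epsilon/L)^8$. Also $N\le C_1km$ for an absolute $C_1\ge1$.

Cut the grid into blocks of $b=\lceil8C_1k\rceil$ steps, the last possibly shorter. There are at most $m/4$ blocks. Observe all endpoints, and select each interior for observation with probability $1/b$. The budget is exceeded only if more than $m/(2b)$ blocks are selected. This has probability at most $\exp(-m/(12b))$, and in that case we observe nothing. Let $D$ be the $\ell_1$ distance between the two laws of the record without this cutoff. Then $\TV_\cS\ge D/2-\exp(-m/(12b))$. By the assumption on $m$, it suffices to prove
\begin{equation}
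\label{eq:goal}
D\ge(\epsilon/L)^{O(b\log^2b)}.
\end{equation}

\emph{The family.} Fix a reference among the $2L$ chains. For a block $\gamma$ of the fine grid with endpoints $e$, write the likelihood ratio of chain $\ell$ to the reference as $\rho_\ell(e)(1+u_\ell(\gamma))$. Here $\rho_\ell(e)$ is the ratio for the endpoints, $u_\ell\ge-1$, and $\E_*[u_\ell\mid e]=0$. Attach an independent uniform mark $v\in[0,1]$ to each block. With $w_\ell$ and $\bar s^\ell$ as before, put
\[
a(v)=\frac1{1+\sigma(1+zv)},\qquad Z_{z,\sigma}=\sum_\ell w_\ell\,\frac{\bar s^\ell_y}{\bar s^*_y}\prod_i\rho_\ell(e_i)\big(1+a(v_i)u_\ell(\gamma_i)\big).
\]
At $\sigma=0$, this is the difference of the fine-grid laws divided by the reference law.

Choose $W=O(b\log b)$ with $\log W\ge2$ and $\log(1+W)/W\le1/b$. For real $z\ge W$ and $\sigma\in[1,2]$, we have $0\le a\le1$ and $\E a\le1/b$. Then $Z_{z,\sigma}$ arises from the following experiment: keep a block's interior with probability $a(v)$, and otherwise redraw it from the reference given $e$. The record suffices to simulate this. We keep each selected block with probability $b\,\E a$, and then draw $v$ given whether the block was kept. Therefore $\E_*|Z_{z,\sigma}|\le D$.

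\emph{Continuation in $z$.} Let $\vartheta=\pi/2-1/\log W$ and $\alpha=(\cos\vartheta)/4$. We claim that for $|\arg z|\le\vartheta$, $\sigma\in[1,2]$ and real $u\ge-1$,
\begin{equation}
\label{eq:sector}
\E_v|1+au|^\alpha\le1+\alpha u\,\Re\E_va .
\end{equation}
Put $X=1/a$ and $\Lambda=\log(1+u/X)$. Let $X_0$ and $\Lambda_0$ be their values with $|z|$ in place of $z$. We have
\[
\frac uX-\Lambda=\int_0^u\frac{u-s}{(X+s)^2}\,ds,\qquad\E_v\frac1{(X+s)^2}=\frac1{(1+\sigma+s)(1+\sigma+s+\sigma z)} .
\]
The real part of the last expression is at least $\cos\vartheta$ times its value at $|z|$. With $\chi(x)=\exp(x)-1-x$, it follows that
\[
\Re\E_v(u/X-\Lambda)\ge\cos\vartheta\;\E_v(u/X_0-\Lambda_0)=\cos\vartheta\;\E_v\chi(\Lambda_0).
\]
Next, $\Lambda=\int_0^uds/(X+s)$ and $0\le\Re\frac1{X+s}\le\frac{\sqrt2}{X_0+s}$. So $\Re\Lambda$ is $\Lambda_0$ times a number in $[0,\sqrt2]$. Also $\Lambda_0\ge-\log2$, and $\chi(\beta x)\le2\beta^2\chi(x)$ for $\beta\in[0,1]$ and $x\ge-\log2$. Hence
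\[
\E_v|1+au|^\alpha=1+\alpha\Re\E_v\Lambda+\E_v\chi(\alpha\Re\Lambda)\le1+\alpha u\Re\E_va+(4\alpha^2-\alpha\cos\vartheta)\,\E_v\chi(\Lambda_0).
\]
The last term vanishes, which proves \eqref{eq:sector}.

Average \eqref{eq:sector} over the block given its endpoints, and use $\E_*\rho_\ell(e)^\alpha\le1$. Each block factor has conditional $\alpha$-th moment at most one, so $\E_*|Z_{z,\sigma}|^\alpha\le2L$ on the sector. The map $z\mapsto\arcsin((z/W)^{\pi/2\vartheta})$ takes the sector, slit along $[W,\infty)$, onto the strip $0<\Re<\pi/2$. So the slit has harmonic measure
\[
\theta_1=\tfrac2\pi\arcsin\big(W^{-\pi/2\vartheta}\big)=\Omega(1/W)
\]
seen from $1$. Lemma~\ref{lem:two} gives $\E_*|Z_{1,\sigma}|^\alpha\le2L\,D^{\alpha\theta_1}$ for all $\sigma\in[1,2]$.

\emph{Continuation in $\sigma$.} Set $z=1$, and let $\sigma$ range over a small fixed complex neighbourhood of $[0,2]$. Then $a$ is a number $a_0\in(0,1]$ times a complex factor close to one. Lemma~\ref{lem:point}(a), with exponent $1/2$ and $a_0u_\ell$ in place of $u$, gives $\E_*[\,|1+au_\ell|^{1/2}\mid e,v]\le1$. By Jensen's inequality the same holds with exponent $\alpha\le1/2$. So again $\E_*|Z_{1,\sigma}|^\alpha\le2L$.

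Lemma~\ref{lem:two} with $I=[1,2]$ gives $\E_*|Z_{1,0}|^\alpha\le2L\,D^{\alpha\theta_1\theta_2}$, for an absolute $\theta_2>0$. By Lemma~\ref{lem:ref}, $2(\epsilon/L)^8\le4L^2D^{\alpha\theta_1\theta_2}$. Since $1/(\alpha\theta_1)=O(W\log W)$, this proves \eqref{eq:goal}.
\end{proof}

\section{Proofs from Section~\ref{sec:lower}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $K_\theta$ be the chain on $\mathbb Z_3$ that starts at $0$, steps forward at rate $1/4$, and steps backward at rate $\theta$. Put
\[
\lambda=\log(1/\epsilon),\qquad s=\pi\sqrt{2/(\mu t\lambda)},\qquad D=\lfloor c_1k\lambda\rfloor,\qquad\theta_j=1/\mu+js,
\]
where $c_1$ is a small absolute constant. The assumption $t\ge\mu k^2\lambda$ gives $Ds\le1/\mu$, $st\ge\pi$ and $D/m\le c_1$. So $\theta_j\in[1/\mu,2/\mu]$ for $0\le j\le D$. These chains have holding rates at most $1/2$ and masking number at most $\mu$.

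Give $K_{\theta_j}$ the weight $2^{1-D}\binom Dj$. Let $\K$ consist of the even $j$ and $\K'$ of the odd $j$. Each has at most $k\lambda$ chains.

\emph{Continuous trails.} Under $K_\theta$, the number $N$ of backward steps is Poisson with mean $\theta t$. Choose $\varphi\in(0,\pi/2]$ with $\sin\varphi=\pi/(st)$, and put $\beta=1-\cos\varphi\le\pi^2/(st)^2$. By the binomial theorem, the two values of $\E e^{i\varphi N}$ differ in modulus by
\[
2e^{-\theta_0t\beta}\Big(\frac{1+e^{-st\beta}}2\Big)^D\ge2e^{-(\theta_0+Ds/2)t\beta}\ge2e^{-2\pi^2/(\mu s^2t)}=2\epsilon .
\]
Hence $\TV_t\ge\epsilon$.

\emph{Any schedule.} Let $p_j(h,\theta)$ be the probability of displacement $j$ after time $h>0$. With $\omega=e^{2\pi i/3}$,
\[
p_j(h,\theta)=\frac13\sum_{a=0}^2\omega^{-ja}\exp\Big(h\Big[\frac{\omega^a-1}4+\theta(\omega^{-a}-1)\Big]\Big).
\]
This is entire in $\theta$, and the sum over $j$ is one. Let $\theta\in[0,1/4]$, and let $u$ be complex with $|u|\le1/20$. Differentiating in $\theta$ gives
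\[
|p_j(h,\theta+u)-p_j(h,\theta)|\le2|u|he^{-h/4}=O(|u|\min\{h,1\}).
\]
Every displacement can be made by at most two forward steps, so $p_j(h,\theta)=\Omega(\min\{h,1\}^2)$. For $h>1$, this follows by conditioning on the state at time $h-1$. By Cauchy--Schwarz, uniformly in $h$,
\[
\sum_j|p_j(h,\theta+u)|\le\Big(1+\sum_j\frac{|p_j(h,\theta+u)-p_j(h,\theta)|^2}{p_j(h,\theta)}\Big)^{1/2}\le1+C_2|u|^2 .
\]

Fix the internal randomness of the schedule. It is then a decision tree of depth at most $m$. The law $\Pi_\theta$ of its record is entire in $\theta$, and induction on the depth gives $\|\Pi_{\theta+u}\|_1\le\exp(C_2m|u|^2)$. Cauchy's formula on the circle $|u|=\sqrt{D/m}$ gives $\|\partial_\theta^D\Pi_\theta\|_1\le(C_3\sqrt{Dm})^D$.

Up to sign, the two mixtures differ by $2^{1-D}$ times the $D$-th finite difference of $\Pi_\theta$ with step $s$. Since $s^2Dm\le2\pi^2c_1$, for small $c_1$ we obtain
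\[
\TV_\cS\le\big(C_3s\sqrt{Dm}\big)^D\le e^{-D}\le\epsilon^{c_1k/2}.
\]
The last step uses $k\ge C$.
\end{proof}

For $r$ trails, replacing the trails one at a time bounds the distance by $r\epsilon^{ck}$. This holds even if the schedule for one trail depends on the others.

\section{Proofs from Section~\ref{sec:filter}}

\begin{proof}[Proof of Theorem~\ref{thm:filter}]
The algorithm will not depend on the mixture. By linearity, it suffices to consider one chain $K$.

Choose $s_0<1/8$ with $\log8/\log(1/(8s_0))\le\eta$. Let $j=\lceil s_0/\tau\rceil$ and $s=j\tau\in[s_0,2s_0]$. Put $A=(T-I)/\tau$ and $E=T^j-I$. The absolute row sums of $E$ are at most $s$. Since $sK=\log(I+E)$,
\[
K-A=\sum_{k\ge2}\beta_kE^k,\qquad\text{where}\quad\sum_k\beta_kx^k=\frac{1+u-e^u}\tau,\quad u=\frac\tau s\log(1+x).
\]
On $|x|\le1/2$ this function has modulus at most $\lambda:=\tau/s^2$. Hence $|\beta_k|\le2^k\lambda$.

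\emph{The filter.} Start at the first observation with weight $w=e^{\lambda t/2}$. Run the following independent Poisson clocks on $[0,t]$, and let $\tilde x$ be the state currently being read.
\begin{itemize}
\item A clock of rate $1/\tau$. When it rings, advance by one observation.
\item For each $k\ge2$, a clock of rate $\lambda2^{-k}$. When it rings, draw $i\sim\mathrm{Bin}(k,1/2)$, advance by $ij$ observations at once, and multiply $w$ by $(-1)^{k-i}4^k\beta_k/\lambda$.
\end{itemize}
Set $w=0$ if the observations run out, or if the values of $k$ over all rings add up to more than
\[
J=\Big\lceil\frac{\lambda t+\log(2/\epsilon)}{\log(1/(4s))}\Big\rceil .
\]
Then $|w|\le e^{\lambda t/2}8^J\le8e^{\lambda t/2}(2e^{\lambda t}/\epsilon)^\eta$, as required. Only $\beta_2,\dots,\beta_J$ are needed, so the running time is polynomial in $m$.

\emph{The bias.} The first clock alone produces the CTMC with rate matrix $A$. Expand the path density of $K=A+(K-A)$ in powers of $K-A$. Each term runs the chain $A$ and, at finitely many times, moves from $y$ to $y'$ with weight $\beta_k(E^k)_{yy'}$ for some $k$. We have $E^k=2^k\,\E_i[(-1)^{k-i}T^{ij}]$, and the other clocks have total rate $\lambda/2$. So, given enough observations, the weighted output reproduces exactly the terms with $\sum k\le J$. The omitted terms have total absolute mass at most
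\[
(4s)^J\exp\Big(t\sum_{k\ge2}|\beta_k|s^k(4s)^{-k}\Big)\le(4s)^Je^{\lambda t/2}\le\epsilon/2 .
\]

The skips use at most $jJ\le t/s+O(\log(1/\epsilon)/\tau)$ observations, and $t/s\le\eta t/(2\tau)$ for small $\tau$. The first clock rings more than $(1+\eta/2)t/\tau+v$ times with probability at most $\exp(-\eta^2t/(16\tau)-\eta v/4)$. Take $v$ to be a large multiple of $\log(1/\epsilon)$, and $\tau\le c$. This probability times the bound on $|w|$ is then at most $\epsilon/2$. The total bias is at most $\epsilon$.
\end{proof}

\end{document}
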